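\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}

\begin{document}
\title{Artificial Delay Based Tracking of Uncertain EL Systems to the Noise Level at an Order-Optimal Sampling Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers tracking from noisy position samples for fully actuated Euler--Lagrange systems of which only inertia bounds are known. The proposed Multi-Delay Adaptive Control (MDAC) estimates the unknown dynamics from its own delayed torques, with weights chosen by a convex program. Its ultimate error is at most $3\sqrt\kappa\,\nu+O(h^2\varepsilon)$. Here $\kappa$ is the ratio of the inertia bounds, $\nu$ the noise level, $h$ the sampling interval, and $\varepsilon$ the error of the best time-delayed estimator, chosen with hindsight, whose weights have absolute sum at most a design constant $\Lambda$. This one controller is order-optimal for every bounded, convex, symmetric, shift-invariant class of uncertainty. Namely, if any controller tailored to the class attains accuracy $\Lambda\nu$ on a known point mass with an integrating sensor, then MDAC, sampling a fixed factor faster, attains $13\sqrt\kappa\Lambda^2\nu$ on unknown systems with smooth velocity dependence. For classes given by log-convex derivative bounds, an explicit sampling interval is necessary and sufficient, up to a constant factor, for accuracy of order $\nu$. It is of order $1/\ln^2(1/\nu)$ for analytic uncertainty. The guarantees are semiglobal: $h$ must be small, and the noise and initial position error must be $O(h)$. The torque varies between samples, enough memory is required, and the constants are conservative.
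\end{abstract}

\section*{Nomenclature}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$\operatorname{conv}$}]
\item[$|\cdot|$] Euclidean norm or induced matrix norm.
\item[$\|f\|$] Essential supremum of $|f|$ over $\R$.
\item[$\|\theta\|_1$] The sum $\sum_j|\theta_j|$.
\item[$t_k$] Sampling instant $kh$.
\item[$\bar f(t)$] Moving average $H^{-1}\int_{t-H}^t f(\sigma)\,d\sigma$.
\item[$\operatorname{conv}$] Convex hull.
\end{IEEEdescription}
Relations involving torques or accelerations hold almost everywhere.

\section{Introduction}
\subsection{Background and Motivation}
\IEEEPARstart{T}{ime-delayed} control (TDC) \cite{Hsia,YT} replaces the model of an Euler--Lagrange (EL) system by data from the recent past. Its accuracy is limited by the error of this time-delayed estimation (TDE). Many designs therefore add a term that counteracts the TDE error, such as an internal model \cite{Cho} or ideal velocity feedback \cite{Jin}.

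Roy, Kar, Lee, Tsagarakis and Caldwell \cite{Roy} set out a demanding list of goals for such a controller. It should use only noisy position data, need no prior bound on the uncertainty, and neither overestimate nor underestimate that uncertainty. It should also come with a rule for selecting the sampling interval. They proposed an adaptive switching gain and a sufficient condition for ultimate boundedness. Their analysis starts from a constant bound on the TDE error. Such a bound presupposes bounded velocity and acceleration \cite{Harandi}, and it was later replaced by a state-dependent one \cite{RoyBaldi}.

Rigorous position-only designs are now available. Funnel controllers with difference quotients keep the error within a prescribed envelope when the delay or sampling interval is small enough \cite{Lanza,Paul}. Higher-order sliding modes give an accuracy that is a fixed power of the sampling interval, once an order and a derivative bound are supplied \cite{Levant}. Identification-based internal models relate the regulation error to the prediction error of a chosen model set \cite{Bin}.

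These results leave a basic question about the goals of \cite{Roy} unanswered: \emph{what does it cost to know neither the system nor the nature of its uncertainty?} A designer with this knowledge can exploit any regularity of the uncertainty and may need far fewer samples. It is not evident that one model-free controller can keep up with every such designer.

\subsection{Contributions}
It is shown here that, for accuracy of the order of the noise, the cost is only a constant factor. The results concern fully actuated systems with known inertia bounds, in the semiglobal setting of Theorem~\ref{th1}.

\begin{enumerate}
\item The position, velocity and torque errors of MDAC are bounded in terms of the noise level and the error of the best admissible delay estimator (Theorem~\ref{th1}). The controller knows neither quantity. No bound on the TDE error and no excitation condition is assumed.
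\item For every bounded, convex, symmetric, shift-invariant uncertainty class, MDAC matches any controller that attains accuracy $\Lambda\nu$ on a known point mass with an integrating sensor (Theorem~\ref{th2}). The loss in accuracy and sampling rate depends only on $\kappa$ and $\Lambda$. This result needs smooth dependence of the dynamics on velocity.
\item For log-convex derivative bounds, the sampling interval needed for accuracy of order $\nu$ is determined up to a constant factor (Theorem~\ref{th3}). The necessity holds for all deterministic causal controllers, including those with point samples.
\end{enumerate}

Three ideas are borrowed. Fitting a norm-constrained convolution filter, and analyzing it by commuting it with an ideal filter, comes from the adaptive denoising theory of Nemirovski and coauthors \cite{GN,JN}. The passage from arbitrary to linear estimators is the standard duality of optimal recovery \cite{MR}. High-order predictors with bounded weights underlie G\"unt\"urk's exponentially accurate sigma-delta quantizers \cite{Gunturk}, and a related root-exponential barrier is known for stable approximation from equispaced samples \cite{PTK}. The contribution here is the closed-loop theory, in which the data being fitted are the controller's own torques and the plant is nonlinear and unknown.

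\subsection{Organization}
Section~II states the problem and defines MDAC. Section~III proves stability and optimality and derives the rule for the sampling interval. Section~IV concludes.

\section{Controller Design}
\subsection{Time-Delayed Estimation and Problem Formulation}
Consider, for $t\ge0$, the EL system
\begin{equation}\label{sys}
M(q)\ddot q+N(q,\dot q,t)=\tau,\qquad q,\tau\in\R^n,
\end{equation}
where $N$ collects the Coriolis, gravity, friction and disturbance torques. Let $q^d$ be the desired trajectory and $e=q-q^d$.

\begin{assumption}\label{a1}
$q^d,\dot q^d,\ddot q^d\in\mathcal L_\infty(\R)$.
\end{assumption}

\begin{assumption}\label{a2}
$M$ is symmetric and $C^2$, and $m_1I\le M(q)\le m_2I$ with known $m_1,m_2>0$. The function $N$ is measurable in $t\in\R$. On bounded sets of $(q,\dot q)$ it is bounded and Lipschitz in $(q,\dot q)$, uniformly in $t$.
\end{assumption}

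Put $\kappa=m_2/m_1$. The uncertainty to be compensated is the \emph{required torque}
\begin{equation}\label{req}
\tau^\star(t)=M(q^d)\ddot q^d+N(q^d,\dot q^d,t).
\end{equation}
The controller receives only the readings
\begin{equation}\label{sensor}
y_k\in\operatorname{conv}e([t_k-h,t_k])+\nu_k,\qquad k\ge1,
\end{equation}
where $\nu_k$ is noise. This model covers point samples, integrating sensors, and an unknown latency of at most $h$ in the error reading.

Classical TDC reuses the torque applied one delay earlier, so in effect it predicts $\tau^\star(t)$ by $\tau^\star(t-h)$. We allow many delays. Fix $\Lambda\ge2$ and let $\Theta_J=\{\theta\in\R^J:\|\theta\|_1\le\Lambda\}$. Shorter vectors are padded with zeros, and $\Theta_0=\{0\}$. For $\theta\in\Theta_J$ define the estimator and its TDE error by
\begin{equation}\label{est}
\T_\theta f(t)=\sum_{j=1}^J\theta_j\bar f(t-jh),\qquad \E_\theta f=f-\T_\theta f.
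\end{equation}
These operators and the moving average are convolutions with scalar kernels, so they commute.

\subsection{Multi-Delay Adaptive Control (MDAC)}
The gains and the averaging length $H$ are
\begin{equation}\label{gains}
\begin{gathered}
b=24\sqrt\kappa,\qquad K=\frac{m_1}{bh},\qquad\lambda=\frac{K}{bm_2},\\
p=\lceil11\Lambda^2\kappa b^3\rceil,\qquad H=ph.
\end{gathered}
\end{equation}
Set $y_k=0$ for $k\le0$ and $\tau(t)=0$ for $t<0$. For $t\in[t_k,t_{k+1})$ the control input is
\begin{align}
\tau(t)&=\hat N(t)-K\big(\dot{\tilde y}(t)+\lambda\tilde y(t)\big),\label{law}\\
\hat N(t)&=\T_{\theta^k}\tau(t),\nonumber\\
\tilde y(t)&=y_{k-1}+\frac{t-t_k}{h}(y_k-y_{k-1}).\nonumber
\end{align}
Choose a memory limit $W\in\mathbb N\cup\{\infty\}$ and put $W_k=\min\{W,\lfloor k/4\rfloor\}$. The adaptive law takes $\theta^k$ to be any minimizer over $\Theta_{W_k}$ of
\begin{equation}\label{adapt}
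V_k(\theta)=\max_{t_k-W_kh\le\sigma\le t_k}|\E_\theta\bar\tau(\sigma)|.
\end{equation}
This is a convex program on a compact, finite-dimensional set. Since $j\ge1$ in \eqref{est}, the torque on $[t_k,t_{k+1})$ is determined at time $t_k$. As in continuous-time TDC, it is not held constant between samples.

We record two consequences of \eqref{gains}:
\begin{equation}\label{gamma}
\begin{gathered}
\lambda H\ge11\Lambda^2b,\\
\gamma:=\frac{b\Lambda}{K\lambda}=\frac{\Lambda\kappa b^4h^2}{m_1}\le\frac{H^2}{5\Lambda^3m_1}.
\end{gathered}
\end{equation}

\subsection{Comparison with Existing Designs}
The controller of \cite{Roy} keeps one delay and adapts a switching gain to dominate the resulting TDE error. MDAC keeps its feedback gains fixed and adapts the delay weights to reduce that error. Over- and underestimation are then both measured by $|\tau-\tau^\star|$, which Theorem~\ref{th1} bounds.

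The closest feedback result known to us is that of Bin, Bernard and Marconi \cite{Bin}. It treats a wider class of plants, with continuous measurements, signals generated by an exosystem, and a fixed finite-dimensional model set. Here there is no exosystem, and the constants do not depend on the number of delays. This independence is what permits a comparison with arbitrary controllers. Online control also competes with filters chosen in hindsight \cite{Agarwal,Xu}, but those results bound a cumulative cost for linear plants, whereas the bounds below are pointwise in time.

\section{Stability, Optimality and Parameter Selection of MDAC}
\subsection{Stability Analysis of MDAC}
The first lemma concerns the adaptive law alone.

\begin{lemma}\label{l1}
Let $f$ be bounded and measurable, $t\in[t_k,t_{k+1})$ and $\theta\in\Theta_{W_k}$. Suppose that $\xi=\bar\tau-\bar f$ satisfies $|\xi|\le\Xi$ on $[t_k-2W_kh-H,t_k]$, and that $|\E_\theta f|\le\varepsilon$ on $[t_k-W_kh-H,t]$. Then
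\[
|\hat N(t)-f(t)|\le(1+2\Lambda)\varepsilon+(3\Lambda+2\Lambda^2)\Xi.
\]
\end{lemma}

\begin{proof}
Let $S=[t_k-W_kh,t_k]$. For every $\vartheta\in\Theta_{W_k}$ we have $\E_\vartheta\bar\tau=\overline{\E_\vartheta f}+\E_\vartheta\xi$, and $|\E_\vartheta\xi|\le(1+\Lambda)\Xi$ on $S$. Since $V_k(\theta^k)\le V_k(\theta)$,
\[
|\overline{\E_{\theta^k}f}|\le\varepsilon+2(1+\Lambda)\Xi\quad\text{on }S.
\]
Commutativity gives
\[
\E_{\theta^k}f=\T_\theta\E_{\theta^k}f+\E_{\theta^k}\E_\theta f.
\]
The points $t-jh$, $1\le j\le W_k$, lie in $S$. Hence
\[
|\E_{\theta^k}f(t)|\le\Lambda\big(\varepsilon+2(1+\Lambda)\Xi\big)+(1+\Lambda)\varepsilon.
\]
The claim follows from $\hat N(t)-f(t)=\sum_j\theta^k_j\xi(t-jh)-\E_{\theta^k}f(t)$.
\end{proof}

\begin{theorem}\label{th1}
Let Assumptions~\ref{a1} and~\ref{a2} hold and let $R>0$. There is $h_0>0$ with the following properties. It depends only on $M,N,m_1,m_2,\Lambda,R$ and a bound on $\|q^d\|,\|\dot q^d\|,\|\ddot q^d\|$. Suppose that $h\le h_0$ and
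\begin{equation}\label{init}
|e(0)|\le Rh,\qquad|\dot e(0)|\le R,\qquad\sup_k|\nu_k|\le Rh.
\end{equation}
Then the solution of \eqref{sys} under MDAC exists for all $t\ge0$, and $q,\dot q,\tau$ are bounded.

Suppose further that $|\nu_k|\le\nu\le Rh$ for $t_k\ge T_0\ge0$, and that $|\E_\theta\tau^\star|\le\varepsilon$ on $[T_0,\infty)$ for some $\theta\in\Theta_J$ with finite $J\le W$. Put
\begin{equation}\label{B}
B=3\sqrt\kappa\,\nu+\gamma\varepsilon.
\end{equation}
Then, for every $\mu>0$,
\begin{equation}\label{main}
\max\Big\{|e|,\ h|\dot e|,\ \frac{h^2}{m_1}|\tau-\tau^\star|\Big\}\le B+\mu
\end{equation}
after a time that depends only on $\mu,T_0,J,R,h,\kappa,\Lambda$.
\end{theorem}

\begin{proof}
The proof has four parts.

\textbf{(1) Error dynamics.} Write $M=M(q(t))$, $z=\hat N-\tau^\star$ and $\Delta=\tau^\star-M\ddot q^d-N(q,\dot q,t)$. Then
\begin{equation}\label{err}
M\ddot e=\tau-\tau^\star+\Delta.
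\end{equation}
Introduce the locally absolutely continuous signals
\[
w=\tilde y+\frac{M(\dot e-\lambda e)}K,\qquad Y=\max\{|e|,4\sqrt\kappa\,|w|\}.
\]
The definition of $w$, together with \eqref{law} and \eqref{err}, gives
\begin{align}
M\dot e&=K(w-\tilde y)+\lambda Me,\label{edot}\\
K\dot w&=-\lambda Kw-\lambda^2Me+z+\Delta+\dot M(\dot e-\lambda e).\label{wdot}
\end{align}

Put $Y_{\max}=400\kappa^2Rh$. Choose $L$ such that $|\Delta|\le L(|e|+|\dot e|)$ and $|\dot M|\le L$ whenever $|e|,|\dot e|\le400\kappa^2R$. Choose $h_0$ so that $h\le h_0$ implies
\begin{equation}\label{small}
H\le1,\qquad4LH\le m_1,\qquad\gamma\|\tau^\star\|\le Rh.
\end{equation}
This is possible because $\gamma$ is proportional to $h^2$.

Extend $e$ and $Y$ to $t<0$ as constants. Then $y_{-1}=y_0=0$ satisfy \eqref{sensor} with noise at most $Rh$. Let $f=\tau^\star$ for $t\ge0$ and $f=0$ for $t<0$.

\textbf{(2) A contraction estimate.} Let $0\le a\le t$ and $I=[a/2-3H,t]$. In this part $\nu,\theta,\varepsilon$ denote any data such that
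\begin{itemize}
\item $Y\le Y_*\le Y_{\max}$ on $I$;
\item $|\nu_k|\le\nu\le Rh$ for $t_k\in I$;
\item $\theta\in\Theta_{W_{\lfloor a/h\rfloor}}$ and $|\E_\theta f|\le\varepsilon$ on $I$.
\end{itemize}
With $B$ as in \eqref{B}, we claim that
\begin{equation}\label{key}
Y(t)\le\exp(-\lambda(t-a))Y(a)+\tfrac12(Y_*+B).
\end{equation}

Put $U=\frac32Y_*+\nu$, and let $I'=[a/2-3H+3h,t]\cap[0,t]$. On $I'$ we have $|\tilde y|\le Y_*+\nu$. Thus \eqref{edot} yields
\begin{equation}\label{vel}
|M\dot e|\le KU,\qquad|\dot e|\le\frac{KU}{m_1}=\frac U{bh}.
\end{equation}
In particular $|e|,|\dot e|\le400\kappa^2R$ on $I'$. Since $1\le\lambda\le K/m_1$, it follows from \eqref{small} that
\begin{equation}\label{pert}
|\Delta|+|\dot M|(|\dot e|+\lambda|e|)\le\frac{4LKU}{m_1}\le\frac{KU}H\quad\text{on }I'.
\end{equation}

By \eqref{err}, $\tau-f=\frac d{dt}(M\dot e)-\dot M\dot e-\Delta$ at positive times, and $\tau-f=0$ at negative times. Averaging and using \eqref{vel} and \eqref{pert},
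\[
|\bar\tau-\bar f|\le3KU/H\quad\text{on }[a/2-2H+3h,t].
\]
If $[t_k,t_{k+1})$ meets $[a,t]$, then $t_k-2W_kh\ge(a-h)/2$. As $H\ge4h$, Lemma~\ref{l1} applies throughout $[a,t]$ with $\Xi=3KU/H$. Using $\Lambda\ge2$ and \eqref{gamma}, we obtain
\begin{equation}\label{z}
|z|+\frac{KU}H\le3\Lambda\varepsilon+\frac{11\Lambda^2KU}H\le3\Lambda\varepsilon+\frac{K\lambda U}b.
\end{equation}
Also $|\lambda^2Me|\le K\lambda U/b$. Variation of constants in \eqref{wdot} therefore gives
\[
|w(t)|\le\exp(-\lambda(t-a))|w(a)|+\frac{2U}b+\frac{3\Lambda\varepsilon}{K\lambda}.
\]
After multiplication by $4\sqrt\kappa$, the last two terms equal $U/3+\gamma\varepsilon/2$, which is at most $(Y_*+B)/2$.

It remains to estimate $e$. At time $t_k+s\in[a,t]$, with $0\le s<h$, the readings $y_k$ and $y_{k-1}$ involve values of $e$ that are at most $h+s$ and $2h+s$ old. Their weights in $\tilde y$ are $s/h$ and $1-s/h$, so the weighted age is at most $2h$. By \eqref{vel},
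\[
|e-\tilde y|\le2U/b+\nu\quad\text{on }[a,t].
\]
Write \eqref{edot} as $\dot e=-KM^{-1}(e-\eta)$, where $\eta=e-\tilde y+w+\lambda Me/K$. Then
\[
\sqrt\kappa\,|\eta|\le\frac U8+\sqrt\kappa\,\nu+\frac{Y_*}4\le\frac{Y_*+B}2.
\]
Moreover,
\begin{align*}
\frac d{dt}|e|^2&\le-K\big(e^TM^{-1}e-\eta^TM^{-1}\eta\big)\\
&\le-\frac K{m_2}\big(|e|^2-\kappa|\eta|^2\big).
\end{align*}
Since $K/m_2\ge2\lambda$, we get $|e(t)|\le\exp(-\lambda(t-a))|e(a)|+(Y_*+B)/2$. This proves \eqref{key}.

\textbf{(3) Boundedness.} On each sampling interval, \eqref{sys} is a locally Lipschitz differential equation with a given bounded input. The solution thus continues as long as the state is bounded. From \eqref{init}, $|w(0)|\le2\kappa bRh$, so $Y(0)\le192\kappa^2Rh$.

Suppose that $Y_*=\max_{[0,t]}Y\le Y_{\max}$. Apply \eqref{key} at each point of $[0,t]$ with $a=0$, $\theta=0$, $\varepsilon=\|\tau^\star\|$ and $\nu=Rh$. By \eqref{small},
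\[
Y_*\le2Y(0)+4\sqrt\kappa\,Rh\le388\kappa^2Rh<Y_{\max}.
\]
By continuity, $Y$ never reaches $Y_{\max}$. The bounds \eqref{vel} and \eqref{z} now give global existence and boundedness of $q,\dot q,\tau$.

\textbf{(4) Ultimate bound.} Return to the data $\nu,\theta,\varepsilon$ of the theorem. Define
\[
a_0=T_0+4Jh+H,\qquad a_{i+1}=2(a_i+3H)+\frac{(i+1)\ln2}\lambda,
\]
and $Y_i=\sup_{t\ge a_i}Y(t)$. From time $a_0$ on, $W_k\ge J$ and $\E_\theta f=\E_\theta\tau^\star$. Hence \eqref{key} with $a=2(a_i+3H)$ gives
\[
Y_{i+1}\le2^{-i-1}Y_{\max}+\tfrac12(Y_i+B).
\]
By induction, $Y_i\le B+(i+1)2^{-i}Y_{\max}$.

Choose $i$ with $(i+1)2^{-i}Y_{\max}\le\mu$. For $t\ge a_{i+1}$, part (2) applies with $U\le2(B+\mu)$. Then $|e|\le B+\mu$, and $h|\dot e|\le B+\mu$ by \eqref{vel}. Finally, $|\dot{\tilde y}|\le2U/h$ and $3\Lambda\varepsilon\le KB/h$, so \eqref{law} and \eqref{z} give
\[
|\tau-\tau^\star|\le3\Lambda\varepsilon+\frac{3KU}h\le\frac{7K}h(B+\mu)\le\frac{m_1}{h^2}(B+\mu).\qedhere
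\]
\end{proof}

With point samples, the condition on $e(0)$ can be met by starting the reference at a preliminary position reading and joining it smoothly to $q^d$. This changes $\tau^\star$ only on a bounded interval, so it does not affect $B$.

\subsection{Optimality of MDAC}
Theorem~\ref{th1} compares MDAC with other delay estimators. We now compare it with arbitrary controllers.

An \emph{uncertainty class} is a nonempty set $\D$ of measurable functions $\R\to\R$ that is convex, symmetric ($\D=-\D$), invariant under all time shifts, and bounded. Write $m_1D_0=\sup_{d\in\D}\|d\|$. The competing controller acts on the known point mass
\begin{equation}\label{bench}
m_1\ddot x=u-d,\qquad d\in\D.
\end{equation}
It samples with a period $H$. For $k\ge1$ it reads either $x(kH)+\nu_k$ (\emph{point sensor}) or $\bar x(kH)+\nu_k$ (\emph{integrating sensor}). Its input on $[kH,(k+1)H)$ is any integrable function determined by the first $k$ readings. It may be nonlinear and time-varying, and it may depend on $\D$ and on the noise bound $\nu>0$.

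The controller \emph{attains accuracy $E$} if there is a settling time $T$ such that $|x(t)|\le E$ for $t\ge T$. This must hold for all $d\in\D$, all noise with $|\nu_k|\le\nu$, and all initial states with
\begin{equation}\label{binit}
\max\{|x(0)|,H|\dot x(0)|\}\le3(\nu+H^2D_0).
\end{equation}

\begin{lemma}\label{l2}
Suppose that accuracy $E$ is attained with either sensor, and let $k\ge\max\{3,T/H\}$. If $m_1\ddot F\in\D$ and the first $k$ noise-free readings of $F$ lie in $[-\nu,\nu]$, then $|F|\le E$ on $[kH,(k+1)H]$.
\end{lemma}

\begin{proof}
Each of $[0,H]$ and $[2H,3H]$ contains a point where $|F|\le\nu$. Hence $|\dot F|\le2\nu/H+3HD_0$ on $[0,3H]$, and the states $\pm(F(0),\dot F(0))$ satisfy \eqref{binit}.

Let $x_0$ be the closed-loop motion with zero initial state, disturbance and noise. Now take $d=\mp m_1\ddot F$ and the initial state $\pm(F(0),\dot F(0))$. Choose the noise to cancel the first $k$ readings of $\pm F$. By induction, the controller receives the same first $k$ readings as for $x_0$, and $x=x_0\pm F$ on $[0,(k+1)H]$. Both motions are bounded by $E$ on $[kH,(k+1)H]$, and so is half their difference.
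\end{proof}

\begin{lemma}\label{l3}
Suppose that accuracy $\Lambda\nu$ is attained with the integrating sensor and period $H=ph$. Let $k=\max\{3,\lceil T/H\rceil\}$. Then some $\theta\in\Theta_{kp}$ satisfies $\|\E_\theta F\|\le\Lambda\nu$ whenever $m_1\ddot F\in\D$.
\end{lemma}

\begin{proof}
Let $\mathcal K\subset\R^k\times\R$ consist of the points
\[
(v,c)=\Big(\big(\bar F(iH)+\nu_i\big)_{i=1}^k,\ F((k+1)H)\Big)
\]
with $m_1\ddot F\in\D$ and $|\nu_i|\le\nu$. This set is convex and symmetric, and its projection to $\R^k$ contains a neighborhood of $0$. On that projection, $\varphi(v)=\sup\{c:(v,c)\in\mathcal K\}$ is concave. Lemma~\ref{l2} gives $\varphi(0)\le\Lambda\nu$. Hence $\varphi$ is finite and has a supergradient $g$ at $0$, so that
\[
c\le\Lambda\nu+g^Tv\quad\text{on }\mathcal K.
\]
Taking $F=0$ and $\nu_i=-\nu\operatorname{sgn}g_i$ gives $\|g\|_1\le\Lambda$. Taking zero noise and $\pm F$ gives
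\[
\Big|F((k+1)H)-\sum_{i=1}^kg_i\bar F(iH)\Big|\le\Lambda\nu.
\]
Set $\theta_{(k+1-i)p}=g_i$ and all other weights to zero. Shift invariance extends the bound to all times.
\end{proof}

Lemma~\ref{l3} predicts the double integral of the required torque. The torque itself may contain a large, rapidly oscillating part that cannot be predicted. The next lemma removes that part by a small change of the reference, which is used only in the analysis.

\begin{assumption}\label{a3}
$\partial N/\partial\dot q$ exists and is Lipschitz in $(q,\dot q,t)$ on $\mathcal B\times\R$ for every bounded set $\mathcal B$.
\end{assumption}

This holds for rigid manipulators with viscous friction and additive bounded disturbances.

\begin{lemma}\label{l4}
Under Assumptions~\ref{a1}--\ref{a3}, for each $A_0$ there is $L_1$ with the following property. If $\|\rho\|\le\delta\le1$ and $\|\ddot\rho\|\le A_0$, then there is $\zeta$ with $\|\zeta\|\le2\delta$ and $\|\dot\zeta\|,\|\ddot\zeta\|\le L_1$ such that the required torque $\tau^\circ$ of $q^d+\zeta$ satisfies
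\[
\|\tau^\circ-(\tau^\star-m_1\ddot\rho)\|\le L_1\delta.
\]
\end{lemma}

\begin{proof}
Let $M_0=M(q^d)$ and $N_0=(\partial N/\partial\dot q)(q^d,\dot q^d,t)$, and define
\[
G=m_1M_0^{-1},\qquad Q=-(2M_0\dot G+N_0G)/m_1.
\]
Then $\|G\|\le1$, and $\dot G,\ddot G,Q,\dot Q$ are bounded. Let $\chi$ be the bounded solution on $\R$ of $\dot\chi=Q\rho-(1+\|Q\|)\chi$. It satisfies
\[
\|\chi\|\le\delta,\qquad\dot\chi=O(\delta),\qquad\ddot\chi=Q\dot\rho+O(\delta).
\]
Here and below, the implied constants depend only on the system, $q^d$ and $A_0$.

Put $\zeta=-G(\rho+\chi)$. Then $\|\zeta\|\le2\delta$ and
\begin{align*}
\dot\zeta&=-G\dot\rho+O(\delta),\\
\ddot\zeta&=-G\ddot\rho-(2\dot G+GQ)\dot\rho+O(\delta).
\end{align*}
Landau's inequality $\|\dot\rho\|^2\le4\|\rho\|\|\ddot\rho\|$ gives $|\dot\zeta|^2=O(\delta)$ and $\ddot\zeta=O(1)$. Expanding \eqref{req} about $q^d$,
\begin{align*}
\tau^\circ&=\tau^\star+M_0\ddot\zeta+N_0\dot\zeta+O(|\zeta|+|\dot\zeta|^2)\\
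&=\tau^\star-m_1\ddot\rho-(2M_0\dot G+m_1Q+N_0G)\dot\rho+O(\delta).
\end{align*}
The coefficient of $\dot\rho$ vanishes by the choice of $Q$.
\end{proof}

\begin{theorem}\label{th2}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $R>0$. There is $h_1>0$, independent of $\D$ and $\nu$, such that the following holds for $h\le h_1$ and $0<\nu\le Rh$.

Let $\D$ be an uncertainty class that contains $v^T\tau^\star$ for every unit vector $v$. Suppose that some controller for \eqref{bench} attains accuracy $\Lambda\nu$, with settling time $T$, using the integrating sensor with period $H=ph$. Let $W\ge p\max\{3,\lceil T/H\rceil\}$, for example $W=\infty$. If \eqref{init} holds and $|\nu_k|\le\nu$, then MDAC applied to \eqref{sys} achieves
\[
\limsup_{t\to\infty}|e(t)|\le13\sqrt\kappa\,\Lambda^2\nu.
\]
\end{theorem}

\begin{proof}
\textbf{(1) Splitting the required torque.} Take $\theta$ from Lemma~\ref{l3}. Choose $F:\R\to\R^n$ with $m_1\ddot F=\tau^\star$, and put
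\[
\rho_0=\E_\theta F,\qquad\rho=\rho_0+\T_\theta\rho_0,\qquad f=\T_\theta^2\tau^\star.
\]
Applying Lemma~\ref{l3} to each $v^TF$ gives $\|\rho_0\|\le\Lambda\nu$. Hence $\|\rho\|\le\delta:=\frac32\Lambda^2\nu$. Since $\rho=F-\T_\theta^2F$,
\[
m_1\ddot\rho=\tau^\star-f,\qquad\|\ddot\rho\|\le A_0:=(1+\Lambda^2)\|\tau^\star\|/m_1.
\]
Averaging $\ddot\rho_0$ twice gives $\big(\rho_0(t)-2\rho_0(t-H)+\rho_0(t-2H)\big)/H^2$. Therefore
\[
\|\E_\theta f\|=m_1\|\T_\theta^2\ddot\rho_0\|\le4m_1\Lambda^3\nu/H^2.
\]

\textbf{(2) Changing the reference.} For small $h$ we have $\delta\le1$. Lemma~\ref{l4} then gives $q^\circ=q^d+\zeta$ with $\|\zeta\|\le3\Lambda^2\nu$ and $\|\tau^\circ-f\|\le L_1\delta$. The constant $L_1$ does not depend on $h,\nu,\D$. So, for small $h$,
\[
\varepsilon:=\|\E_\theta\tau^\circ\|\le\frac{4m_1\Lambda^3\nu}{H^2}+(1+\Lambda)L_1\delta\le\frac{5m_1\Lambda^3\nu}{H^2}.
\]
By \eqref{gamma}, $\gamma\varepsilon\le\nu$.

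The readings $y_k$ also satisfy \eqref{sensor} for the error $q-q^\circ$, with noise at most $(1+3\Lambda^2)\nu$. MDAC uses the reference only through these readings. Thus Theorem~\ref{th1} applies to the same closed-loop solution, with reference $q^\circ$ and with $R$ replaced by $(1+3\Lambda^2)R+L_1$. Its threshold $h_0$ is uniform, because $\zeta,\dot\zeta,\ddot\zeta$ are uniformly bounded. Consequently,
\[
\limsup_{t\to\infty}|e|\le3\sqrt\kappa(1+3\Lambda^2)\nu+\nu+3\Lambda^2\nu\le13\sqrt\kappa\,\Lambda^2\nu.\qedhere
\]
\end{proof}

By the mean value theorem, the competitors in Theorem~\ref{th2} include every point-sampling controller that tolerates an unknown, varying latency of up to one period. Exact point samples are excluded because a controller that is told the frequency of a disturbance can exploit aliasing. For smoothness classes this exclusion is unnecessary, as shown next.

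\subsection{Selection of the Sampling Interval}
Two classical inequalities are used. Markov's inequality states that $\max|P'|\le2r^2l^{-1}\max|P|$ for a polynomial of degree at most $r$ on an interval of length $l$ \cite{DL}. Bernstein's inequality states that $\|F^{(j)}\|\le\Omega^j\|F\|$ for an entire function of exponential type at most $\Omega$ that is bounded on $\R$ \cite{Boas}.

Let $\mathcal P$ be the set of trigonometric polynomials with arbitrary real frequencies of modulus at most $1/(3H)$. We use the convention $0^0=1$.

\begin{lemma}\label{l5}
(i) For each integer $r\ge0$ there is a finite weight vector with $\|\theta\|_1\le2$ such that $\|\E_\theta f\|\le3(6rH)^r\|f^{(r)}\|$ for all $f$ with bounded $r$th weak derivative.

(ii) For each $P\in\mathcal P$ there is a finite weight vector with $\|\theta\|_1\le2$ such that $\|\E_\theta f\|\le3\|f-P\|$ for all bounded $f$.
\end{lemma}

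\begin{proof}
(i) For $r=0$ take $\theta=0$. For $r\ge1$ let $I=[-4r^2H,0]$ and $J=(4r^2-1)p$. Each point of $I$ has mean distance at most $H$ from one of the intervals $[-jh-H,-jh]\subset I$, $1\le j\le J$. For a real polynomial $P$ of degree less than $r$, this gives
\[
\max_I|P|\le\max_{1\le j\le J}|\bar P(-jh)|+H\max_I|P'|.
\]
By Markov's inequality, the last term is at most $\frac12\max_I|P|$. Hence
\begin{equation}\label{norming}
|P(0)|\le2\max_{1\le j\le J}|\bar P(-jh)|.
\end{equation}
The Hahn--Banach theorem gives $\theta\in\R^J$ with $\|\theta\|_1\le2$ and $\E_\theta P(0)=0$ for all such $P$. By translation, $\E_\theta P=0$ everywhere.

On $t+I$, the function $f$ differs from its Taylor polynomial of degree $r-1$ at the midpoint by at most $(2r^2H)^r\|f^{(r)}\|/r!$. The claim follows from $r!\ge(r/3)^r$.

(ii) Let $X$ be the real span of the sines and cosines with the frequencies of $P$. It is finite-dimensional and shift-invariant. Each $g\in X$ is almost periodic, so $\|g\|=\sup_{t\le0}|g(t)|$. The argument above, with Bernstein's inequality, gives $\|g\|\le\frac32\sup_{j\ge1}|\bar g(-jh)|$. By compactness of the unit sphere of $X$, \eqref{norming} holds on $X$ for some finite $J$. The Hahn--Banach theorem gives $\theta$ with $\|\theta\|_1\le2$ and $\E_\theta P=0$.
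\end{proof}

Since $3\gamma\le H^2/m_1$, Theorem~\ref{th1} and Lemma~\ref{l5} give the following.

\begin{corollary}\label{cor}
Let Assumptions~\ref{a1} and~\ref{a2} and \eqref{init} hold, with $h\le h_0$, $W=\infty$ and $|\nu_k|\le\nu\le Rh$. Then $\limsup_{t\to\infty}|e|\le3\sqrt\kappa\,\nu+H^2\varepsilon_0/m_1$, where
\[
\varepsilon_0=\min\Big\{\inf_{r\ge0}(6rH)^r\|(\tau^\star)^{(r)}\|,\ \inf_{P\in\mathcal P}\|\tau^\star-P\|\Big\}.
\]
\end{corollary}

Without noise, the same controller therefore has each of the following ultimate errors.
\begin{itemize}
\item If $\tau^\star$ has $r$ bounded derivatives, the error is $O(h^{r+2})$.
\item If $\|(\tau^\star)^{(r)}\|\le c\,r!\,\varrho^{-r}$ for all $r$ (analytic case), it is $O(\exp(-\sqrt{\varrho/(17H)}))$. Take $r=\lfloor\sqrt{\varrho/(17H)}\rfloor$.
\item If $\|(\tau^\star)^{(r)}\|\le c\,\Omega^r$ for all $r$ (bandlimited case), it is $O(\exp(-1/(17\Omega H)))$. Take $r=\lfloor1/(17\Omega H)\rfloor$.
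\item If $\tau^\star$ is a uniform limit of elements of $\mathcal P$, it is zero.
\end{itemize}

We now determine the required sampling interval. Let $D_r\in(0,\infty]$ for $r\ge0$, with $D_0<\infty$. Assume that the sequence is log-convex, meaning that $\omega_r=D_{r+1}/D_r$ is nondecreasing, where $\omega_r=\infty$ if $D_{r+1}=\infty$. Let $\D$ be the class defined by $\|d^{(r)}\|\le m_1D_r$ for all $r$ with $D_r<\infty$. For $\nu>0$ put
\begin{equation}\label{hstar}
h^\star(\nu)=\sup_{r\ge0}\frac1{r+2}\Big(\frac\nu{D_r}\Big)^{1/(r+2)}.
\end{equation}
This number is positive, and it is finite by log-convexity.

\begin{theorem}\label{th3}
(i) Let the hypotheses of Corollary~\ref{cor} hold, and let $v^T\tau^\star\in\D$ for all unit vectors $v$. If
\[
h<\frac{h^\star(\nu)}{6p},
\]
then MDAC achieves $|e(t)|\le4\sqrt\kappa\,\nu$ after a time that is the same for all such $\tau^\star$.

(ii) Let $A\ge1$. No controller for \eqref{bench}, with either sensor, attains accuracy $A\nu$ on $\D$ with a period
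\[
H'\ge3A\ln(2A)\,h^\star(\nu).
\]
\end{theorem}

\begin{proof}
\textbf{(1) Sufficiency.} Since $6H<h^\star$, some $r$ satisfies $(6(r+2)H)^{r+2}D_r\le\nu$. For the corresponding weights of Lemma~\ref{l5}(i), \eqref{gamma} gives
\[
\gamma\varepsilon\le\tfrac3{40}H^2(6rH)^rD_r\le\nu/2.
\]
These weights do not depend on $\tau^\star$. Apply Theorem~\ref{th1} with $T_0=0$ and $\mu=\nu/2$.

\textbf{(2) Choice of a frequency.} Put $\Omega_j=1/(3A(j+2)h^\star)$ and $\omega_{-1}=0$. Let $r\ge0$ be the first index with $\omega_r\ge\Omega_r$. It exists because $\Omega_j\to0$, and $D_r<\infty$. Set $\Omega=\max\{\omega_{r-1},\Omega_r\}$. Then
\[
\omega_{r-1}\le\Omega\le\omega_r,\qquad\Omega_r\le\Omega\le\tfrac32\Omega_r.
\]
The first pair of inequalities shows that $D_j\Omega^{-j-2}$ is smallest at $j=r$. By \eqref{hstar}, $D_r\ge\nu((r+2)h^\star)^{-r-2}$. Hence, for all $j\ge0$,
\begin{equation}\label{room}
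D_j\Omega^{-j-2}\ge\nu\big((r+2)h^\star\Omega\big)^{-r-2}\ge\nu(2A)^{r+2}.
\end{equation}

\textbf{(3) A disturbance hidden by the noise.} Define $S$ by $\Omega S=(r+2)\ln(2A)$, and let
\[
F(t)=\nu\cos\big(\Omega\sqrt{t(t-2S)}\big).
\]
Since the cosine is even, $F$ is entire, of exponential type $\Omega$. It satisfies $|F(t)|\le\nu$ for $t\le0$, and $\|F\|=\nu\cosh(\Omega S)\le\nu(2A)^{r+2}$. Bernstein's inequality and \eqref{room} give $\|F^{(j+2)}\|\le D_j$ for all $j$. Thus $m_1\ddot F\in\D$.

Let $t^*=\ln(2A)/((r+2)\Omega)$. Then $t^*\le S$, and $t^*\le3A\ln(2A)h^\star\le H'$. Moreover,
\[
F(t^*)\ge\nu\cosh\big(\Omega\sqrt{t^*S}\big)=\nu\cosh(\ln(2A))>A\nu.
\]
If accuracy $A\nu$ were attained, the shift $F(\cdot-kH')$ would contradict Lemma~\ref{l2}, applied with period $H'$ and large $k$.
\end{proof}

Taking $A=4\sqrt\kappa$ shows that \eqref{hstar} is the correct sampling interval for accuracy $4\sqrt\kappa\,\nu$, up to factors that depend only on $\kappa$ and $\Lambda$. The choice $h=h^\star/(7p)$ satisfies $h\le h_0$ and $\nu\le Rh$ for all small $\nu$, because $h^\star\to0$ and $h^\star\ge\frac12\sqrt{\nu/D_0}$. Its order as $\nu\to0$ is as follows.

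\begin{center}
\begin{tabular}{lll}
\hline
Uncertainty & $D_r$ & Order of $h^\star(\nu)$\\
\hline
$r_0$ derivatives & finite iff $r\le r_0$ & $\nu^{1/(r_0+2)}$\\
Gevrey, order $s$ & $D_0(r!)^s\varrho^{-r}$ & $(\ln(1/\nu))^{-1-s}$\\
Analytic & $D_0\,r!\,\varrho^{-r}$ & $(\ln(1/\nu))^{-2}$\\
Bandlimited & $D_0\Omega^r$ & $(\ln(1/\nu))^{-1}$\\
\hline
\end{tabular}
\end{center}

The last two rows are the cases $s=1$ and $s=0$ of the second. There the $r$th term of \eqref{hstar} is comparable to $(r+2)^{-1-s}\nu^{1/(r+2)}$, which is largest near $r+2=\ln(1/\nu)/(1+s)$.

The value $\Lambda=2$ suffices for Corollary~\ref{cor} and Theorem~\ref{th3}. A larger $\Lambda$ admits more competitors in Theorem~\ref{th2}, at the price of a larger $p$. No comparison is claimed there with controllers whose error exceeds $\Lambda\nu$. The factor $p\approx1.5\times10^5\Lambda^2\kappa^{5/2}$ has not been optimized, so \eqref{gains} should not be read as a practical tuning rule.

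\section{Conclusion}
MDAC adapts the weights of many artificial delays and uses only position samples and inertia bounds. Under the stated semiglobal conditions, its error is governed by the noise and by the best admissible delay estimator. For accuracy of the order of the noise, ignorance of the dynamics and of the convex, symmetric, shift-invariant uncertainty class costs only constant factors, in the sense of Theorem~\ref{th2}. For log-convex derivative bounds, \eqref{hstar} gives the necessary and sufficient order of the sampling interval. The sharp constants, and the case of nonconvex classes, remain open.

\end{document}
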